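# A Cube-Root Law for Hawkes–Laguerre Identification under Positivity and Stability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rong and Nair identify a Hawkes impulse response by least squares over $P$ Laguerre functions, using a semidefinite program that enforces positivity and stability. These constraints make the fitted model valid. We ask what they do to its accuracy. For a record of length $T$ and $P\le T^2$, the stochastic part of the squared $L^2$ error, over lags up to $T/2$, has exact order $\min\{P/T,(P/T^2)^{1/3}\}$. For growing $P$, the estimator is consistent if and only if $P=o(T^2)$. Thus, with no penalty, the number of weights may be almost the square of the number of events, whereas unconstrained least squares already fails at orders proportional to $T$. There is a price. For $T^{1/2+\epsilon}\le P\le T^2$ and negligible approximation error, the fitted branching ratio equals its prescribed ceiling with probability tending to one, even for Poisson data.

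## I. Introduction

Hawkes processes [2] describe events that trigger further events, such as neural spikes, genomic motifs and trades. Identifying one amounts to estimating its background rate and its Hawkes impulse response (HIR), usually by expanding the HIR in a prescribed basis.

Rong and Nair [1] expand the HIR in $P$ orthonormal Laguerre functions and minimize a least-squares (LS) objective. A sum-of-squares constraint keeps the HIR non-negative, and a linear constraint keeps it stable. The result is a semidefinite program (SDP). They prove that the asymptotic Gram matrix is well conditioned at every order. They also observe that higher orders need longer records, and leave the asymptotic theory open.

Existing guarantees for unpenalized Hawkes LS at growing dimension stay below $\sqrt T$ parameters. Reynaud-Bouret and Schbath [3] treat histograms on a known bounded support, with at most $\sqrt T/\log^3T$ bins and a logarithmic loss in the risk. Eichler, Dahlhaus and Dueck [4] prove consistency of a binned autoregression with $o(\sqrt T)$ coefficients. Large dictionaries are handled by sparse estimation [5], [6].

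In linear regression, sign constraints on the coefficients can replace a penalty [7], [8]. That theory does not cover the SDP, whose weights are sign-indefinite and whose regressors are built from the responses. This leads to our question: *how large an order can the SDP afford, and how much of that is due to its constraints?*

We give three answers.

(i) Without the constraints, the squared error is at least of order $P/T$ up to orders proportional to $T$.

(ii) With them, its exact order is $\min\{P/T,(P/T^2)^{1/3}\}$, apart from approximation error, and consistency holds exactly when $P=o(T^2)$. No logarithm is lost. We know of no earlier sharp result for unpenalized Hawkes LS with more parameters than events.

(iii) The branching ratio has a much lower threshold, with exponent $1/2$. Beyond it, the fit lands on the stability boundary. Spurious criticality is known to arise from non-stationarity [9]; here it occurs for stationary, correctly specified data.

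Three ideas in the proofs have precedents. The $\sqrt P$ growth of the Laguerre kernel is used in density estimation [10], [11]. So is the combination of a noise threshold with a bound on total mass [12]. Bounding an LS error from below by comparing objective values is in the spirit of [13]. The step specific to our setting is to use the shift invariance of the Laguerre space to control the empirical Gram matrix at orders far beyond $T$.

Section II collects preliminaries. Sections III and IV treat the unconstrained and constrained estimators. Section V works out an example, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p[0,\infty)$, $\star$ for causal convolution, and $[X]_p=(\mathrm E|X|^p)^{1/p}$. Lags beyond $T$ do not enter the LS objective, so we measure errors in
$$\|f\|_\circ^2\triangleq\int_0^{T/2}|f(t)|^2dt .$$

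The letters $c,C,P_0,T_0$ denote positive constants that do not depend on $P$ or $T\ge1$. The symbol $\Xi$ denotes a non-negative random variable, each of whose moments is bounded uniformly in $P$ and $T$. All of these may change from line to line. None depends on the function being bounded.

### A. Hawkes Processes

**A1** *Stationarity.* $N$ is the stationary Hawkes process with intensity
$$\lambda_0(t)=c_0+\int_{-\infty}^{t-}\phi_0(t-u)\,dN_u,$$
where $c_0>0$ and $\Gamma\triangleq\int_0^\infty\phi_0<1$. We observe $N_t=N((0,t])$ for $t\le T$.

**A2** *HIR decay.* $0\le\phi_0(t)\le B(1+t)^{-2}$ for some $B<\infty$.

A2 holds for every non-increasing HIR allowed in [1], and it requires no smoothness.

Let $\Lambda=c_0/(1-\Gamma)$, let $\psi=\sum_{n\ge1}\phi_0^{\star n}$, and let $dM_t=dN_t-\lambda_0(t)dt$ with $M_0=0$. Iterating the intensity equation gives the standard representation [14]
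$$\lambda_0(t)=\Lambda+\int_{-\infty}^{t-}\psi(t-u)\,dM_u.\tag{2.1}$$

We also use the Burkholder–Rosenthal inequality [15]. For $p\ge2$ and predictable $F$ with values in a separable Hilbert space $\mathbb H$,
$$\mathrm E\sup_\tau\Big|\int^\tau F\,dM\Big|^p\le C_p\,\mathrm E\Big[\Big(\int|F|^2\lambda_0\,dt\Big)^{p/2}+\int|F|^p\lambda_0\,dt\Big].\tag{2.2}$$

### B. Laguerre Bases

Fix $\beta>0$ and let $\mathsf L_j$ be the Laguerre polynomials. The orthonormal functions $h_j(t)=(-1)^j\sqrt{2\beta}\,e^{-\beta t}\mathsf L_j(2\beta t)$, $j<P$, span
$$V_P=\{e^{-\beta t}p(t):\deg p<P\}.$$
Stack them in a vector $h$, and put $K(t,s)=h(t)^\top h(s)$. Their Laplace transforms $\bar h_j(s)=\frac{\sqrt{2\beta}}{s+\beta}\big(\frac{\beta-s}{\beta+s}\big)^j$ satisfy
$$|\bar h(\jmath\omega)|^2=2\beta P/(\beta^2+\omega^2).\tag{2.3}$$

**Lemma 1.**

(a) $K(t,t)\le2\beta P$ and $\sup_s|K(t,s)|\le4\sqrt{\beta P/t}$.

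(b) For $f\in V_P$,
$$\|tf\|_2\le\tfrac{2P}{\beta}\|f\|_2,\qquad\int_0^\infty tf'^2\le2\beta P\|f\|_2^2,\qquad\|f\|_1\le C\sqrt P\,\|f\|_2 .$$
In particular, $\|f\|_2\le2\|f\|_\circ$ when $P\le\beta T/8$.

(c) $K(t,t)\ge c\sqrt{P/t}$ whenever $1/24\le2\beta t\le P$.

Bounds of this type are classical; we include short proofs.

Fix a stability ceiling $\gamma\in(\Gamma,1]$. The feasible set and the approximation error are
$$\mathcal F_P=\Big\{f\in V_P:f\ge0,\ \int_0^\infty f\le\gamma\Big\},\qquad d_P=\min_{f\in\mathcal F_P}\big(\|f-\phi_0\|_1+\|f-\phi_0\|_2\big).$$
Let $\phi_P$ attain this minimum.

**Lemma 2.** $d_P\to0$. If $\phi_0$ is a finite positive combination of exponentials $e^{-\beta_it}$, then $d_P^2=O(\varrho^P)$ with $\varrho=\max_i|\beta-\beta_i|/(\beta+\beta_i)$.

## III. Unconstrained LS at Growing Order

This section isolates the noise in the LS objective and establishes the unconstrained benchmark. A1 and A2 are in force from now on.

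### A. The LS Objective

For a candidate HIR $f$, let $\chi_f(t)=\int_0^{t-}f(t-u)dN_u$, with time average $\hat\chi_f$ over $[0,T]$. The centered objective of [1] is
$$J(f)=\tfrac12Q(f)-\frac1T\int_0^T(\chi_f-\hat\chi_f)\,dN,\qquad Q(f)=\frac1T\int_0^T(\chi_f-\hat\chi_f)^2dt.\tag{3.1}$$
For $f=\alpha^\top h$ we have $Q(f)=\alpha^\top R_T^h\alpha$, where $R_T^h$ is the empirical Gram matrix.

Let $\hat\phi^{\,u}$ minimize $J$ over $V_P$, and let $\hat\phi$ minimize $J$ over $\mathcal F_P$. Both are unique if an event occurs in $(0,T)$, and we set them to zero otherwise. For $\gamma=1$, $\hat\phi$ solves the SDP of [1] with its strict stability inequality closed.

### B. The Martingale Noise

For bounded, square-integrable $f:[0,\infty)\to\mathbb H$, define
$$f^\sharp=f+\psi\star f,\qquad\xi_f(t)=\int_0^{t-}f^\sharp(t-u)\,dM_u,\qquad U_\tau(f)=\frac1T\int_0^\tau\xi_f\,dM,$$
and $U^*(f)=\sup_{\tau\le T}|U_\tau(f)|$. These integrals are pathwise and linear in $f$, so they also make sense for random $f$.

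**Lemma 3.** For deterministic $f$ and $p\ge2$,
$$\mathrm E\,U^*(f)^p\le C_p\big(T^{-p/2}\|f\|_2^p+T^{1-p}\|f\|_2^2\|f\|_\infty^{p-2}\big),\qquad\mathrm E|U_T(f)|^2\ge c\,\|f\|_\circ^2/T .$$

**Lemma 4.** Let $Z(f)=\frac1T\int_0^T(\chi_f-\hat\chi_f)\,dM$.

(a) $Z(f)=U_T(f)+\int_0^\infty fY$, where the random function $Y$ satisfies
$$\sup_s|Y(s)|\le\Xi T^{-1/2},\qquad\mathrm EY(s)^2\le C\big(1+\min\{s,T\}\big)/T^2 .$$

(b) There is a random variable $\mathcal E\ge0$ with $\mathrm E\,\mathcal E\le C(d_P^2+1/T)$ such that, for all $g,b\in V_P$ with $J(\phi_P+g)\le J(\phi_P+b)$,
$$\tfrac14Q(g)+Z(b)-Q(b)\le Z(g)+2\mathcal E.\tag{3.2}$$

### C. The Unconstrained Error

**Theorem 1.** For $P_0\le P\le cT$,
$$\Pr\big[\|\hat\phi^{\,u}-\phi_0\|_\circ^2\ge cP/T-Cd_P^2\big]\ge c .$$
In particular, $\hat\phi^{\,u}$ is inconsistent at $P=\lfloor\epsilon T\rfloor$ for every sufficiently small $\epsilon>0$.

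## IV. Positive and Stable LS at Growing Order

### A. The Cube-Root Law

Define a lag scale $L$ and a rate $r$ as follows.

| Order | $L$ | $r$ |
|---|---|---|
| $P\le\sqrt T$ | $P$ | $P/T$ |
| $\sqrt T\le P\le T^2$ | $(T^2/P)^{1/3}$ | $(P/T^2)^{1/3}$ |
| $P\ge T^2$ | $1$ | $\sqrt P/T$ |

In every row, $r=\sqrt{PL}/T$ and $1\le L\le\min\{P,\sqrt T\}$.

**Theorem 2.** Let $P\ge P_0$ and $T\ge T_0$.

(a) If $P\le T^2$, then $\mathrm E\|\hat\phi-\phi_0\|_\circ^2\le C(r+d_P^2)$.

(b) With no upper limit on $P$,
$$\Pr\big[\|\hat\phi-\phi_0\|_\circ^2\ge cr-Cd_P^2\big]\ge c .$$

**Corollary 2.1.** Let $P=P(T)\to\infty$. Then $\|\hat\phi-\phi_0\|_\circ\to0$ in probability if and only if $P=o(T^2)$.

The exponent has a simple heuristic explanation. By Lemma 1, the fitted noise at lag $t$ has variance about $\sqrt{P/t}/T$. Fitting its positive part on $[0,L]$ uses mass about $L(\sqrt{P/L}/T)^{1/2}$ and adds $\sqrt{PL}/T$ to the squared error. Overfitting stops when the basis runs out, at $L\approx P$, or when the allowed mass runs out, at $L\approx(T^2/P)^{1/3}$.

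For $P\le\beta T/8$, Lemma 1(b) shows that Theorem 2 also holds in $L^2[0,\infty)$. For larger $P$, it holds in $L^2[0,\infty)$ for the truncation $\hat\phi\,\mathbf 1_{[0,T/2]}$, which is again positive and stable. This is because $\int_{T/2}^\infty\phi_0^2=O(T^{-3})$.

### B. Conditioning on the Feasible Set

Differences of feasible HIRs lie in $\mathcal B=\{g\in V_P:\|g\|_1\le2\}$. On this set, the lower eigenvalue bound that [1] proves for the asymptotic Gram matrix has a finite-sample counterpart.

**Lemma 5.** The following bounds hold simultaneously for all $g\in\mathcal B$.

(a) For $\epsilon\in(0,1]$ and $T\ge T_0(\epsilon)$,
$$|Z(g)|\le\epsilon\,\Xi\,r+D_\epsilon\sqrt r\,\big(\|g\|_\circ+T^{-3/8}\sqrt r\big),$$
where $\mathrm ED_\epsilon^2\le C_\epsilon$ and $\Xi$ does not depend on $\epsilon$.

(b) For $P\le T^2$ and $T\ge T_0$, we have $Q(g)\ge c\|g\|_\circ^2-D^2r$, where $\mathrm ED^2\le C$.

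The lower bounds need a non-negative Laguerre function that follows the noise.

**Lemma 6.** Let $P\ge4$, $T\ge T_0$, $1\le\ell\le\min\{P,\sqrt T\}$ and $r_\ell=\sqrt{P\ell}/T$. There are a random non-negative $b\in V_P$ and a random variable $S\ge0$ with the following properties.

(a) $\Pr[S\ge cr_\ell]\ge c$ and $\mathrm E|Z(b)-S|\le CT^{-1/4}r_\ell$.

(b) If $\ell=L$, then $\|b\|_1$ and $Q(b)/r$ are bounded in probability, uniformly in $P$ and $T$.

(c) If $\sqrt T\le P\le T^2$ and $\ell\ge L$, then as $T\to\infty$, $r_\ell/S=O_p(1)$ and $Q(b)/S=O_p(T^\delta)$ for every $\delta>0$.

### C. The Fitted Branching Ratio

Let $\hat\Gamma=\int_0^\infty\hat\phi$.

**Theorem 3.**

(a) For $P_0\le P\le\sqrt T$ and $T\ge T_0$,
$$\mathrm E(\hat\Gamma-\Gamma)^2\le C(P^2/T+Pd_P^2).$$

(b) If $T^{1/2+\epsilon}\le P\le T^2$ for a fixed $\epsilon>0$, and $d_P^2=O(r)$, then $\Pr[\hat\Gamma=\gamma]\to1$.

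Under (b), the reported branching ratio is the user's ceiling, whatever the true $\Gamma<\gamma$. This is compatible with $L^2$ consistency because a fixed mass can be spread thinly over many lags. Taking $\gamma=1$ shows that the SDP with a strict stability inequality then has no minimizer, with probability tending to one.

## V. A Worked Example

The benchmark in [1] has three exponentials with rates $2,6,16$, and uses $\Gamma=0.8$ and $\beta=5$. Lemma 2 gives $d_P^2=O((11/21)^P)$, which is negligible once $P\ge2\log T$. For $P=\lfloor T^a\rfloor$, the theorems give the following orders of the mean squared error.

| Exponent | Constrained | Unconstrained | $\hat\Gamma$, in probability |
|---|---|---|---|
| $0<a<1/2$ | $\asymp T^{a-1}$ | $\gtrsim T^{a-1}$ | $\to0.8$ |
| $1/2<a<1$ | $\asymp T^{(a-2)/3}$ | $\gtrsim T^{a-1}$ | $\to\gamma$ |
| $1\le a\le2$ | $\asymp T^{(a-2)/3}$ | not analyzed | $\to\gamma$ |

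At $P=\lfloor\epsilon T\rfloor$ with small $\epsilon$, the constrained error has order $T^{-1/3}$, while the unconstrained error does not vanish.

## VI. Conclusions and Future Work

Positivity and stability regularize Hawkes–Laguerre identification. Beyond $P=\sqrt T$ they replace the error $P/T$ by $(P/T^2)^{1/3}$, and they preserve consistency exactly for $P=o(T^2)$. At such high orders, the fitted branching ratio should not be read as a measure of criticality. We have not bounded the $L^2$ norm of the untruncated estimator beyond lag $T/2$ at the rate $r$ when $P>\beta T/8$. That question, the limit law of $\hat\Gamma$ at $P\asymp\sqrt T$, and the multivariate case remain open.

## Appendix: Proofs

*Proof of Lemma 1.* Put $x=2\beta t$, $q_j(x)=e^{-x/2}\mathsf L_j(x)$ and $k(x,y)=\sum_{j<P}q_j(x)q_j(y)$, so that $K=2\beta k$. We use the following facts [16, Sec. 5.1 and (7.21.3)]:
$$|q_j|\le1,\qquad-(xq_j')'+\tfrac x4q_j=(j+\tfrac12)q_j,\qquad xq_j=-(j+1)q_{j+1}+(2j+1)q_j-jq_{j-1}.$$

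(b) Let $F$ lie in the span of $q_0,\dots,q_{P-1}$. The recursion gives $\|xF\|_2\le4P\|F\|_2$, and the differential equation gives $\int xF'^2\le P\|F\|_2^2$. Rescaling yields the first two bounds. The others follow from $\|f\|_1\le\sqrt P\,\|(1+t/P)f\|_2$ and $\|f\mathbf 1_{t>T/2}\|_2\le\frac2T\|tf\|_2$.

(a) Clearly $k(x,x)\le P$. Also
$$F(x)^2=-2\int_x^\infty FF'\le2\sqrt{P/x}\,\|F\|_2^2,$$
so $k(x,x)\le2\sqrt{P/x}$. For $y\ge x/4$, Cauchy–Schwarz gives $|k(x,y)|\le\sqrt{8P/x}$.

With $\Delta=q_P-q_{P-1}$, the Christoffel–Darboux formula and its confluent form read
$$(x-y)k(x,y)=P\big(q_P(x)\Delta(y)-\Delta(x)q_P(y)\big),\qquad k(x,x)=P^2\Delta(x)^2/x+Pq_P(x)q_{P-1}(x).$$
The second identity gives $|\Delta(x)|\le\sqrt{2x/P}$. The first then gives $|k(x,y)|\le\sqrt{2P}/|\sqrt x-\sqrt y|\le\sqrt{8P/x}$ for $y\le x/4$.

(c) The Hardy–Hille formula [16] states
$$\sum_{j\ge0}\zeta^jq_j(x)^2=\frac1{1-\zeta}\exp\Big(-x\frac{1+\zeta}{1-\zeta}\Big)I_0\Big(\frac{2x\sqrt\zeta}{1-\zeta}\Big).$$
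Take $\zeta=e^{-a/P}$ with $a\ge1$, and use $I_0(y)\ge ce^y/\sqrt{1+y}$. For $1/24\le x\le P$, the sum is at least
$$\frac{c\,e^{-x\tanh(a/4P)}}{\sqrt{x(1-\zeta)}}\ge c\,e^{-a/4}\sqrt{\frac P{ax}} .$$
By the diagonal bound in (a), the terms with $j\ge P$ contribute at most $\sum_{i\ge1}2e^{-ia}\sqrt{(i+1)P/x}\le Ce^{-a}\sqrt{P/x}$. A large constant $a$ gives the claim. □

*Proof of Lemma 2.* Approximate $\sqrt{\phi_0}$ in $L^2\cap L^4$ by $u\in C_c^\infty(0,\infty)$. Expand $u$ in the Laguerre basis with exponent $\beta/2$. The differential equation shows that its coefficients decay faster than any power. Hence the $n$-term sums $u_n$ converge to $u$ in $L^2\cap L^\infty$.

Then $u_n^2\in V_{2n-1}$ is non-negative and tends to $u^2$ in $L^1\cap L^2$. It is feasible once it is close enough to $\phi_0$, since $\Gamma<\gamma$. For the second claim, apply the same construction to each $u=e^{-\beta_it/2}$. Its coefficients are geometric with ratio $(\beta-\beta_i)/(\beta+\beta_i)$. □

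*Proof of Lemma 3.* Among $n$ lags that sum to $t$, one is at least $t/n$. Thus $\phi_0^{\star n}(t)\le n\Gamma^{n-1}B(1+t/n)^{-2}$, and $\psi(t)\le C(1+t)^{-2}$.

Since $f=f^\sharp-\phi_0\star f^\sharp$, every non-increasing weight $w\ge0$ satisfies
$$\|wf\|_2\le2\|wf^\sharp\|_2,\qquad\text{while}\quad\|f^\sharp\|_p\le C\|f\|_p.\tag{A.1}$$

By (2.1), (2.2) and Minkowski's inequality, $[\lambda_0(0)]_p\le C_p\big(1+[\lambda_0(0)]_{p/2}^{1/2}\big)$. By induction, $\lambda_0(0)$ has all moments. Hence, for deterministic $F$ and $p\ge2$,
$$\Big[\sup_\tau\Big|\int^\tau F\,dM\Big|\Big]_p\le C_p\big(\|F\|_2+\|F\|_p\big).\tag{A.2}$$
So $N_1$ has all moments. By A2, so does the stationary sequence
$$\nu_k=N((k,k+1])+\sup_{[k,k+1]}\lambda_0 .$$

Apply (A.2) to $F(u)=f^\sharp(\cdot-u)\mathbf 1_{\cdot>u}$, viewed in $L^2([k,k+1];\mathbb H)$. Both $\|F\|_2$ and $\|F\|_\infty$ are at most $\|f^\sharp\|_2$. Therefore $[\int_k^{k+1}|\xi_f|^2dt]_q\le C_q\|f\|_2^2$ for every $q\ge1$. Bounding $\lambda_0$ by $\nu_k$ and using Hölder's inequality gives
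$$\Big[\int_0^T|\xi_f|^2(\lambda_0+\lambda_0^2)\,dt\Big]_q\le C_qT\|f\|_2^2 .$$
This controls the first term of (2.2) for $U_\tau(f)$. For the second, Cauchy–Schwarz and (A.2) give
$$\mathrm E\int_0^T|\xi_f|^p\lambda_0\le\Big(\mathrm E\int_0^T|\xi_f|^2\lambda_0^2\Big)^{1/2}\Big(\mathrm E\int_0^T|\xi_f|^{2p-2}\Big)^{1/2}\le CT\big(\|f\|_2^p+\|f\|_2^2\|f\|_\infty^{p-2}\big).$$
The upper bound follows. For the lower bound, use $\lambda_0\ge c_0$, the martingale isometry and (A.1):
$$\mathrm E|U_T(f)|^2\ge\frac{c_0\Lambda}{T^2}\int_0^T\!\!\int_0^t|f^\sharp(s)|^2ds\,dt\ge c\|f\|_\circ^2/T .\qquad\square$$

*Proof of Lemma 4.* For $t>0$, the unobserved history enters through
$$z(t)=\int_{-\infty}^0\psi(t-u)\,dM_u,\qquad z_0(t)=\int_{-\infty}^0\phi_0(t-u)\,dN_u .$$
Since $(1+t+|u|)^{-2}\le(1+t)^{-3/4}(1+|u|)^{-5/4}$, we have $|z(t)|+z_0(t)\le\Xi(1+t)^{-3/4}$. Extend $z$ by $-\Lambda$ on $t\le0$. Then (2.1) gives
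$$\chi_f=\Lambda\int_0^\infty f+\xi_f+y_f,\qquad y_f(t)=\int_0^\infty f(s)z(t-s)ds=f\star z(t)-\Lambda\int_t^\infty f.\tag{A.3}$$
In particular,
$$\|f\star z\|_2\le\Xi\|f\|_1,\qquad Q(f)\le\frac2T\int_0^T(\xi_f^2+y_f^2)\,dt.\tag{A.4}$$
By (A.2) and (2.1), $M^*\triangleq\sup_{0\le t\le T}|M_t|\le\Xi\sqrt T$, and $[N_t-\Lambda t]_p\le C_p\sqrt T$ for $0\le t\le T$.

(a) Since $\hat\chi_f=T^{-1}\int f(s)N_{(T-s)_+}ds$, the decomposition holds with
$$Y(s)=\frac1T\int_0^Tz(t-s)\,dM_t-\frac{M_T}T\Big(\frac{N_{(T-s)_+}}T-\Lambda\Big).$$
Split the integral at $t=s$ and apply Cauchy–Schwarz over unit intervals. Its absolute value is at most $\Lambda M^*+\Xi(\sum_{0\le k<T}\nu_k^2)^{1/2}$, uniformly in $s$. This gives the first bound.

The function $z$ is known at time $0$, so the isometry bounds the second moment of the integral by $C(1+\min\{s,T\})$. The last term of $Y$ has $[\cdot]_2$-norm at most $CT^{-1/2}(T^{-1/2}+\min\{s,T\}/T)$. This gives the second bound.

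(b) Let $\mathrm{Cov}_T$ denote covariance over time on $[0,T]$, and put $\rho=\chi_{\phi_P-\phi_0}-z_0$. Since $\lambda_0=c_0+\chi_{\phi_0}+z_0$,
$$J(\phi_P+g)-J(\phi_P)=\tfrac12Q(g)+\mathrm{Cov}_T(\chi_g,\rho)-Z(g).$$
With $\mathcal E=\mathrm{Cov}_T(\rho,\rho)$ we have $|\mathrm{Cov}_T(\chi_g,\rho)|\le\frac14Q(g)+\mathcal E$. Applying this to both $g$ and $b$ gives (3.2). The bound on $\mathrm E\,\mathcal E$ follows from (A.3), together with $\mathrm E\xi_f(t)^2\le C\|f\|_2^2$, $|y_f|\le\Xi\|f\|_1$ and $\|z_0\|_2\le\Xi$. □

*Proof of Theorem 1.* Assume $P\le\beta T/8$. Put $b=U_T(h)^\top h$ and $S=\|b\|_2^2$, so that $U_T(f)=\int fb$ on $V_P$. Lemmas 1 and 3 give $\mathrm ES\ge cP/T$ and $\mathrm ES^2\le C(P/T)^2$. By the Paley–Zygmund inequality, $\Pr[S\ge cP/T]\ge c$.

We next bound $Q(b)$. The periodogram $\Pi(\omega)=T^{-1}|\int_0^Te^{-\jmath\omega t}dM_t|^2$ has all moments bounded, uniformly in $\omega$ and $T$. By Plancherel's theorem,
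$$\frac1T\int_0^T\xi_f^2\,dt\le C\int_{\mathbb R}|\bar f(\jmath\omega)|^2\,\Pi(\omega)\,d\omega.\tag{A.5}$$
Now $\bar b(\jmath\omega)=U_T(\bar h(\jmath\omega)^\top h)$. Lemma 3 with $p=4$, Lemma 1(a) and (2.3) give
$$[\bar b(\jmath\omega)]_4^2\le\frac{CP}{T(\beta^2+\omega^2)} .$$
By Cauchy–Schwarz, the right side of (A.5) has mean at most $CP/T$ when $f=b$.

Similarly, $\int_t^\infty b=U_T\big((\int_t^\infty h)^\top h\big)$ has second moment at most $CP/T$, because $|\int_t^\infty h|^2\le CP$ by Lemma 1(b). Finally, $\|b\star z\|_2^2/T\le\Xi S$. By (A.3) and (A.4), $TQ(b)/P$ is bounded in probability.

For $f\in V_P$, Lemma 1(b) gives $|\int fY|\le C\|f\|_2\,\|Y/(1+t/P)\|_2$. Lemma 4(a) and $\min\{s,T\}\le\sqrt{sT}$ give
$$\mathrm E\|Y/(1+t/P)\|_2^2\le C(P/T)^{3/2}.$$

Hence, if $P/T$ is below a small constant, the following all hold with probability at least $c$:
$$cP/T\le S\le CP/T,\qquad Q(b)\le CP/T,\qquad\mathcal E\le C(d_P^2+1/T),\qquad\Big|\int fY\Big|\le\tfrac12\sqrt S\,\|f\|_2\ \text{ on }V_P .$$
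On this event $Z(b)\ge S/2$, and $g=\hat\phi^{\,u}-\phi_P$ satisfies $Z(g)\le3\sqrt S\|g\|_\circ$. Apply (3.2) with $\eta b$ in place of $b$, for a small constant $\eta$. This gives
$$cP/T\le C\sqrt{P/T}\,\|g\|_\circ+C(d_P^2+1/T).$$
Young's inequality, $P\ge P_0$ and $\|\phi_P-\phi_0\|_2\le d_P$ complete the proof. □

*Proof of Lemma 5.* Put $v=r/L$ and $\kappa=\max\{v,\sqrt v\}$. The table in Section IV gives
$$\kappa=\max\{r,T^{-1/2}\},\qquad r/\kappa=L\min\{\sqrt v,1\}\le1,\qquad\max\{L,\sqrt P\}/T\le r.\tag{A.6}$$

*Step 1: deterministic bounds on $\mathcal B$.* Since $g(t)=\int K(t,s)g(s)ds$, Lemma 1(a) gives
$$\|g\|_2^2\le CP,\qquad\int_{T/2}^\infty g^2\le C\sqrt{P/T},\qquad\frac LT\|g\mathbf 1_{t>T/2}\|_2\le CT^{-3/8}\sqrt r.\tag{A.7}$$
The last bound uses $\sqrt{P/T}=r\sqrt{T/L}$ and $L\le\sqrt T$. Moreover, for $T\ge T_0(\epsilon)$,
$$T^{-1/2}\|g\|_1\le2\epsilon r+C\epsilon^{-1}\sqrt r\,\|g\|_\circ.\tag{A.8}$$
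This is immediate if $T^{-1/2}\le\epsilon r$. Otherwise the table gives $P\le\epsilon^{-3}\sqrt T\le\beta T/8$ and $P/T\le\epsilon^{-2}r$, and Lemma 1(b) applies.

*Step 2: an envelope for the noise.* Let $G(t)=U^*(K(t,\cdot))$. The reproducing property gives $U^*(f)\le\int G|f|$ on $V_P$. By Lemmas 1(a) and 3,
$$\mathrm EG(t)^p\le C_p\big(v_t^{p/2}+v_t^{p-1}\big),\qquad v_t\triangleq v\sqrt{L/t}=\sqrt{P/t}\,/T .$$
Define $A_\epsilon=\|(1+t/L)(G-\epsilon\kappa)_+\|_2$. With $p=2$, the interval $t\le L$ contributes at most $CvL=Cr$ to $\mathrm EA_\epsilon^2$. For $t>L$,
$$\mathrm E(G(t)-\epsilon\kappa)_+^2\le(\epsilon\kappa)^{-14}\,\mathrm EG(t)^{16}\le C\epsilon^{-14}v(L/t)^4 .$$
Integrating gives $\mathrm EA_\epsilon^2\le C\epsilon^{-14}r$.

*Step 3: part (a).* By Step 2 and Lemma 4(a),
$$|Z(g)|\le(\epsilon\kappa+\Xi T^{-1/2})\|g\|_1+A_\epsilon\Big(\|g\|_\circ+\frac{2L}T\|g\mathbf 1_{t>T/2}\|_2\Big).$$
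Now use $\kappa\le r+T^{-1/2}$, (A.7) and (A.8).

*Step 4: the same envelope controls the Gram matrix.* Define $f^{[s]}$ by $(f^{[s]})^\sharp=f^\sharp(s+\cdot)$. Expand $\xi_f(t)^2$ as a double integral against $M$, whose diagonal is carried by $N$. Substitute $t=u+s$, where $u$ is the later of the two integration variables. For $\tau\le T$ this gives
$$\frac1T\int_0^\tau\xi_f^2\,dt=\int_0^\tau f^\sharp(s)^2\frac{N_{\tau-s}}T\,ds+2\int_0^\tau f^\sharp(s)\,U_{\tau-s}(f^{[s]})\,ds.\tag{A.9}$$

Define $\psi_a$ by $\psi_a^\sharp=\psi(a+\cdot)$. Splitting the convolution $\psi\star f$ at $s$ shows that
$$f^{[s]}=f(s+\cdot)+\int_0^sf(s-a)\,\psi_a\,da .$$
Put $H(a)=U^*(\psi_a)$. Lemma 3 and (A.1) give $\mathrm E\|H\|_2^2\le CT^{-1}\int t\psi^2\le Cr$.

The space $V_P$ is invariant under $f\mapsto f(s+\cdot)$. Therefore, for $f\in V_P$,
$$U^*(f^{[s]})\le\int_0^\infty G(t)|f(s+t)|\,dt+\int_0^sH(a)|f(s-a)|\,da\le\kappa\|f\|_1+A\|f\|_2,\tag{A.10}$$
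where $A=A_1+\|H\|_2$ and $\mathrm EA^2\le Cr$.

*Step 5: part (b).* Let $w(t)=(1-t/T)_+$. It is non-increasing and satisfies
$$w(s)\le2w(s+t)+(t/T)\mathbf 1_{s+t>T/2}.$$
Combining this with the first inequality of (A.10) and with (A.7) gives
$$w(s)\,U^*(g^{[s]})\le\kappa\|g\|_1+CA\big(\|wg\|_2+\sqrt r\big).$$
Since $N_u\ge c_0u-M^*$, we also have
$$T^{-2}\int_0^{T-s}N_u\,du\ge\tfrac12c_0w(s)^2-w(s)M^*/T\ge\tfrac14c_0w(s)^2-\Xi/T .$$
Average (A.9) over $\tau\in[0,T]$ and use (A.1):
$$\frac1T\int_0^Tw\,\xi_g^2\ge c\|wg\|_2^2-\frac{\Xi}{T}\|g\|_2^2-C\kappa\|g\|_1-CA\big(\|wg\|_2+\sqrt r\big).\tag{A.11}$$
As $\sqrt P/T\le r\le1$, (A.7) gives $\|g\|_2^2/T\le C\sqrt r\,(\|g\|_\circ+\sqrt r)$.

It remains to restore the transients. By (A.3), $\chi_g-\hat\chi_g=\xi_g+m_g+g\star z$, where $m_g(t)=\Lambda\int_0^tg-\hat\chi_g$. Using $w\le1$, the inequality $(x+y)^2\ge x^2/2-y^2$, and (A.4),
$$Q(g)\ge\frac1{2T}\int_0^Tw\,\xi_g^2+\frac1T\int_0^Tw\,m_g\,\xi_g-\frac\Xi T .$$
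The function $wm_g$ vanishes at $T$ and has total variation at most $\Xi\|g\|_1$. Also
$$\Big|\int_0^t\xi_g\Big|=\Big|\int_0^tg^\sharp(s)M_{t-s}\,ds\Big|\le CM^* .$$
Integration by parts therefore bounds the middle term by $\Xi T^{-1/2}\|g\|_1$ in absolute value.

Combine this with (A.11), with (A.8) at $\epsilon=1$, and with $\|g\|_\circ\le2\|wg\|_2$. We obtain
$$Q(g)\ge c\|wg\|_2^2-(\Xi\sqrt r+CA)\big(\|wg\|_2+\sqrt r\big).$$
Young's inequality gives (b). □

*Proof of Lemma 6.* Put $\Omega=\sqrt{P/\ell}\ge1$ and $v_\ell=\Omega/T$, so that $r_\ell=\ell v_\ell$.

*Step 1: non-negative bumps.* Let $m=\lfloor(P-1)/3\rfloor\ge P/6$. Let $V'$ be the Laguerre space of order $m+1$ and exponent $\beta/3$, with kernel $K'$. A product of three elements of $V'$ lies in $V_P$.

With $t_0=3\ell/\beta$, define
$$\theta(t)=\frac t{t_0}\,e^{-\beta t/3}\sum_{k<m}\frac{\big((\beta/3-1/t_0)t\big)^k}{k!}\in V' .$$
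This is $(t/t_0)e^{-t/t_0}$ times the probability that a Poisson variable of mean $(\beta/3-1/t_0)t$ is below $m$. For $t\le t_0/12$, that mean is at most $m/2$. Thus $0\le\theta\le(t/t_0)e^{-t/t_0}$ everywhere, and $\theta\ge c$ on $[t_0/48,t_0/12]$ by Markov's inequality.

For $s\in I=[t_0/48,t_0/24]$, Lemma 1 gives $c\Omega\le K'(s,s)\le C\Omega$. Define
$$b_s(t)=\theta(t)\,K'(s,t)^2/K'(s,s).$$
These are non-negative elements of $V_P$, and
$$\|b_s\|_1\le1,\quad\int tb_s\le C\ell,\quad\|b_s\|_\infty\le C\Omega,\quad\int_Ib_s(t)\,ds\le C,\quad\|b_s\|_\circ^2\ge c\Omega.\tag{A.12}$$
The first two bounds use $\int K'(s,t)^2dt=K'(s,s)$, and the third uses Lemma 1(a). For the fourth, the integral is at most $C\theta(t)K'(t,t)/\Omega\le C\theta(t)\sqrt{\ell/t}$. For the last, Lemma 1(b) gives, for $x\ge0$,
$$|K'(s,s+x)-K'(s,s)|^2\le Cx\,\Omega^2K'(s,s).$$
Hence $b_s\ge c\Omega$ on $[s,s+c/\Omega]$, which lies in $[0,T/2]$ for $T\ge T_0$.

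By (A.12) and Cauchy–Schwarz, every $x\in L^2(I)$ satisfies
$$\Big\|\int_Ix(s)\,b_s\,ds\Big\|_2^2\le C\int_Ix^2.\tag{A.13}$$
View $\mathbf b(t)=(b_s(t))_{s\in I}$ as a function with values in $\mathbb H=L^2(I)$. Then (A.12) gives $\|\mathbf b\|_2^2+\|\mathbf b\|_\infty^2\le CTr_\ell$.

*Step 2: the construction and part (a).* Define
$$X(s)=U_T(b_s),\qquad b=\int_IX_+(s)\,b_s\,ds,\qquad S=\int_IX_+^2,\qquad\mu=\int_IX_+ .$$
Then $U_T(b)=S$, $\|b\|_1\le\mu$, $\int tb\le C\ell\mu$ and $\|b\|_2^2\le CS$. By Lemma 3, applied to $b_s$ and to $\mathbf b$,
$$\mathrm EX(s)=0,\qquad cv_\ell\le\mathrm EX(s)^2\le Cv_\ell,\qquad\mathrm EX(s)^4\le C(v_\ell^2+v_\ell^3),\qquad\mathrm ES^2\le Cr_\ell^2 .$$

Since $b_s^\sharp\ge0$, only the two mixed terms of $dM\,dM$ contribute negatively to $X(s)$. Thus
$$X_-(s)\le\int_0^\infty b_s^\sharp(x)\,\frac1T\int_0^T\big(\lambda_0(t+x)+\lambda_0(t-x)\big)\,dN_t\,dx .$$
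Minkowski's inequality and the moments of $\nu_k$ give $[X_-(s)]_2\le C$. As $\mathrm EX_+=\mathrm EX_-$,
$$\mathrm E\mu\le C\ell\min\{\sqrt{v_\ell},1\}.\tag{A.14}$$

If $v_\ell$ exceeds a large constant, the bound on $X_-$ gives $\mathrm EX_+^2\ge cv_\ell$. Otherwise, Hölder's inequality gives
$$2\,\mathrm EX_+=\mathrm E|X|\ge(\mathrm EX^2)^{3/2}(\mathrm EX^4)^{-1/2}\ge c\sqrt{v_\ell},$$
with the same conclusion. So $\mathrm ES\ge cr_\ell$, and Paley–Zygmund gives $\Pr[S\ge cr_\ell]\ge c$.

By Lemma 4(a) and (A.12), $\mathrm E\int_I(\int b_sY)^2ds\le C\ell^2/T^2$. Therefore
$$\mathrm E|Z(b)-S|\le C\sqrt{r_\ell}\;\ell/T\le CT^{-1/4}r_\ell,$$
because $\ell/T\le\min\{r_\ell,T^{-1/2}\}$.

*Step 3: part (b).* We have $\int_0^\infty z(t-s)^2dt\le\Xi(1+s)$. By (A.3) and Cauchy–Schwarz,
$$\frac1T\int_0^Ty_b^2\le\frac\Xi T\|b\|_1\int(1+s)b(s)\,ds\le\Xi\mu^2\ell/T.\tag{A.15}$$
For $\ell=L$, combine this with (A.4), (A.9) and (A.10):
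$$Q(b)\le\Xi\big(S+\kappa\mu^2+A\mu\sqrt S+\mu^2L/T\big).$$
The variables $S/r$, $A^2/r$ and $\mu\kappa/r$ have bounded means, the last by (A.14) and (A.6). Since $r/\kappa\le1$ and $L/T\le r$, part (b) follows.

*Step 4: the bound on $Q(b)$ in part (c).* Now $v_\ell\le1$ and $Tr_\ell\ge\sqrt T$. Let $\Theta$ be the supremum of $T^{-1}\int_0^T\xi_f^2$ over $f\in V_P$ with $\|f\|_2=1$. Insert $\Pi\le T^\delta+T^{-k\delta}\Pi^{k+1}$ in (A.5) and use (2.3):
$$\Theta\le CT^\delta+CPT^{-k\delta}\int_{\mathbb R}\frac{\Pi(\omega)^{k+1}}{\beta^2+\omega^2}\,d\omega .$$
Taking $k\ge2/\delta$ shows that $\Theta=O_p(T^\delta)$. Since $\mu^2\le C\ell S$ and $\ell^2\le T$, (A.4) and (A.15) give $Q(b)\le(C\Theta+\Xi)S$.

*Step 5: the lower bound on $S$ in part (c).* Write $U_t=U_t(\mathbf b)$ and $\xi=\xi_{\mathbf b}$. By (A.2), $[\xi(t)]_p^2\le C_pTr_\ell$. The product rule gives
$$\int_IX^2=\frac1{T^2}\int_0^T|\xi|^2\lambda_0\,dt+\frac1{T^2}\int_0^T|\xi|^2\,dM+\frac2T\int_0^T\langle U_{t-},\xi(t)\rangle\,dM_t.\tag{A.16}$$

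For the first term, apply (A.9) to each $b_s$ with $\tau=T$, and integrate over $I$. The diagonal part is at least $c\ell\Omega N_{T/2}/T$. By Lemma 3, the other part has mean absolute value at most $C\ell\sqrt{\Omega/T}=o(\ell\Omega)$. As $\lambda_0\ge c_0$, the first term of (A.16) is at least $cr_\ell$ with probability tending to one.

The second term has mean zero and variance at most $Cr_\ell^2/T$.

The third term has predictable variation $4T^{-2}\int_0^T\langle U_t,\xi(t)\rangle^2\lambda_0\,dt$. Divide $[0,T]$ into $n=\lceil T^{1/4}\rceil$ equal blocks with left endpoints $t_i$. On block $i$, write $U_t=U_{t_i}+(U_t-U_{t_i})$ and treat the two pieces separately.

- By (2.2), $[U_t-U_{t_i}]_4^2\le Cr_\ell/n$. By Hölder's inequality, these increments contribute at most $Cr_\ell^2/n$ to the mean of the predictable variation.
- By (A.13), $\langle U_{t_i},\xi\rangle=\xi_{f_i}$ for some $f_i\in V_P$ with $\|f_i\|_2\le CU^*(\mathbf b)$. These pieces contribute at most $CnT^{-1}\Theta\,U^*(\mathbf b)^2\max_{0\le k<T}\nu_k$. This is $O_p(T^{-3/4+2\delta}r_\ell)$, which is $o_p(r_\ell^2)$ for $\delta<1/8$.

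The predictable variation is thus $o_p(r_\ell^2)$. By Lenglart's inequality [17, I.3.30], the third term is $o_p(r_\ell)$. Hence $\int_IX^2\ge cr_\ell$ with probability tending to one.

Finally, $\int_IX^4=O_p(\ell v_\ell^2)$, so Hölder's inequality gives $\ell\sqrt{v_\ell}\big/\int_I|X|=O_p(1)$. By (A.13) and Lemma 3,
$$\int_IX=U_T\Big(\int_Ib_s\,ds\Big)=O_p(\sqrt{\ell/T})=o_p(\ell\sqrt{v_\ell}).$$
Since $2\mu=\int_I|X|+\int_IX$ and $S\ge\mu^2/|I|$, we obtain $r_\ell/S=O_p(1)$. □

*Proof of Theorem 2.* Let $g=\hat\phi-\phi_P\in\mathcal B$.

(a) Apply (3.2) with $b=0$, followed by Lemma 5 with $\epsilon=1$:
$$c\|g\|_\circ^2\le D^2r+\Xi r+4D_1\sqrt r\,(\|g\|_\circ+\sqrt r)+8\mathcal E .$$
Young's inequality gives $\mathrm E\|g\|_\circ^2\le C(r+d_P^2)$, and (a) follows.

(b) Take $b$ from Lemma 6 with $\ell=L$. By Lemma 6(a),(b) and Markov's inequality, for $T\ge T_0$ there is an event of probability at least $c$ on which
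$$Z(b)\ge cr,\qquad Q(b)\le Cr,\qquad\|b\|_1\le C,\qquad\mathcal E\le C(d_P^2+1/T),$$
and on which the variable $\Xi$ of Lemma 5(a) is at most $C$.

For $P\ge P_0$, we have $\int\phi_P\le\Gamma+d_P\le(\Gamma+\gamma)/2$. So, for a small constant $\eta>0$, the function $\phi_P+\eta b$ is feasible on this event, and $Z(\eta b)-Q(\eta b)\ge c'r$ for a constant $c'>0$. By (3.2),
$$Z(g)\ge c'r-C(d_P^2+1/T).$$

Choose a constant $\epsilon$ with $\epsilon\Xi\le c'/4$ on the event. By giving up at most half of its probability, we may also assume $D_\epsilon\le C$. For $T\ge T_0$, Lemma 5(a) then yields
$$\tfrac12c'r\le C\sqrt r\,\|g\|_\circ+C(d_P^2+1/T).$$
By (A.6), $1/T\le r/\sqrt P$, so that term is absorbed for $P\ge P_0$. Young's inequality gives $\|g\|_\circ^2\ge cr-Cd_P^2$. Finally, $\|\hat\phi-\phi_0\|_\circ^2\ge\frac12\|g\|_\circ^2-d_P^2$. □

*Proof of Corollary 2.1.* Lemma 2 gives $d_P\to0$. If $P=o(T^2)$, then $r\to0$ and Theorem 2(a) applies. Otherwise $r$ stays bounded away from zero along a subsequence, and Theorem 2(b) rules out convergence in probability. □

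*Proof of Theorem 3.* Again let $g=\hat\phi-\phi_P$.

(a) By Lemma 1(b), $|\hat\Gamma-\Gamma|\le\|g\|_1+d_P\le C\sqrt P\,\|g\|_\circ+d_P$. Apply Theorem 2(a).

(b) Take $b$ from Lemma 6 with $\ell=LT^{\epsilon/3}\le\sqrt T$, so that $r_\ell=rT^{\epsilon/6}$. By Lemma 6(a),(c), $Z(b)\ge S/2>0$ with probability tending to one. In that case,
$$\sup_{\eta\ge0}\big(Z(\eta b)-Q(\eta b)\big)\ge\frac{S^2}{16\,Q(b)} .$$
By Lemma 6(c) with $\delta<\epsilon/6$, the right side divided by $r$ tends to infinity in probability.

On the event $\hat\Gamma<\gamma$, convexity implies that $\hat\phi$ minimizes $J$ over all non-negative elements of $V_P$. Then (3.2) holds for every $\eta b$ with $\eta\ge0$, so the supremum is at most $Z(g)+2\mathcal E$. This is $O_p(r)$ by Lemma 4(b), Lemma 5(a), Theorem 2(a) and $d_P^2=O(r)$. Hence $\Pr[\hat\Gamma<\gamma]\to0$. □
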